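# Sum Rule and Exact Removal Criterion for the Unstable Window of Average Current-Mode Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Under average current-mode control, subharmonic oscillation can occur in a window of values of the compensator pole. This paper asks whether a better filter can remove the window. The pole is replaced by an arbitrary stable, strictly proper rational filter with unit DC gain, and its bandwidth is swept. The filter is called *window-free* if the required ramp slope never exceeds the larger of its two end values. A sum rule obeyed by all such filters is derived. For two-stage fixed-frequency converters, under mild nondegeneracy assumptions, it gives a necessary and sufficient test for a window-free filter to exist.

For the ideal current loop $K/s$, no filter of any order is window-free, at any duty cycle $0<D<1$. For the full-order buck converter at sufficiently high switching frequency, borderline cases aside, such a filter exists exactly when $D>D_0\approx0.683$ and the compensator zero exceeds an explicit threshold. For the ideal loop with $D<D_0$, the least window height at a given transition width is found within constant factors. Its exponent is set by a zero of a combination of zeta functions. The least height for RC filters of a given order in this loop is found exactly. All results concern the local period-doubling condition.

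## 1 Introduction

The compensator used in average current-mode control (ACMC) has a high-frequency pole $\omega_p$ that attenuates ripple and noise [1–3]. Fang [4, 5] found that this pole can cause period-doubling bifurcation (PDB). A converter may be free of PDB for both small and large $\omega_p$, and yet oscillate in between. The S plot of [5], which gives the ramp slope at the PDB boundary, shows this *unstable window* as a Λ-shaped hump.

Later work gave the hump in closed form, estimated the window, and found it also in voltage-mode control with a type-III compensator [6] and in the boost converter [7]. Switching delays are treated in [8]. Sufficient conditions for global stability of a current loop with a first-order filter are given in [9]. These results analyze a *given* filter. The remedies proposed in [5] are to steepen the ramp, to reduce the gain, or to keep $\omega_p$ outside the window.

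One may instead suspect the filter itself. A single pole is the crudest low-pass filter, and additional poles and zeros might flatten the hump. This possibility does not appear to have been examined. Ruling it out requires a constraint valid for all filters at once, in the spirit of Bode's integrals [10].

Four results are obtained. First, weighted areas under the S plot obey a sum rule, in which the filter enters only as a factor (Theorem 1). Second, a window-free filter exists if and only if all such areas under the ordinary one-pole S plot are negative, and then an RC filter suffices (Theorem 2). Third, under explicit conditions on that plot, the cost of lowering the hump is determined, in transition width for arbitrary filters and in order for RC filters (Theorems 3 and 4). Fourth, the test is carried out for the ideal current loop, and for the full-order ACMC buck converter at high switching frequency (Theorems 5 and 6).

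## 2 Unstable Window of a General Filter

### 2.1 Switching Model and S Plot

Time is measured in switching periods $T$, and $p=\omega_pT$. As in [5], the state obeys $\dot x=A_1x+B_1u$ from the clock instant until the output $y=Cx+\text{const}$ meets a ramp of slope $\dot h$. It obeys $\dot x=A_2x+B_2u$ for the rest of the cycle. Let $x^0(t)$ be a periodic solution with duty cycle $D\in(0,1)$ and output $y^0(t)$. Put

$$\Delta=\dot x^0(D^-)-\dot x^0(D^+),\qquad \Phi_0=e^{A_1D}e^{A_2(1-D)}.$$

Assume that $\Phi_0$ has no eigenvalue in $(-\infty,-1]$. By [5, Eq. (7)], a number $\lambda$ that is not an eigenvalue of $\Phi_0$ is a sampled-data pole if and only if

$$S(\lambda):=\dot y^0(D^-)+C(\lambda\Phi_0^{-1}-I)^{-1}\Delta=\dot h. \tag{1}$$

At a transversal crossing, $S(-\infty)=\dot y^0(D^-)<\dot h$. Hence $S(-1)>\dot h$ implies a pole below $-1$. The reverse inequality is the usual design condition against PDB. Other instabilities are not considered here.

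A *filter* is a real rational function $F(s)$ that is stable and strictly proper, with $F(0)=1$. Its impulse response is $f$. Complex poles and right half plane zeros are allowed. An *RC filter* has the form

$$F(s)=\sum_{i=1}^n\frac{r_i\mu_i}{s+\mu_i},\qquad r_i,\mu_i>0,\qquad \sum_ir_i=1. \tag{2}$$

Let the model above describe the converter *without* the pole $\omega_p$, and insert $F(s/p)$ between $y$ and the comparator. The resulting value of $S(-1)$ is denoted by $S_F(p)$. For $F=1/(1+s)$ it is denoted by $S_1(p)$, and it is the S plot of [5]. As there, $D$ is held fixed. Integral action in the compensator does this automatically.

Let $A(t)$ be the matrix active at time $t$. Let $\xi(t)$ solve $\dot\xi=A(t)\xi$, jump by $(-1)^n\Delta$ at $t=n+D$, and satisfy $\xi(t+1)=-\xi(t)$. These conditions give

$$\xi(D^-)=-\Phi_0\big(\xi(D^-)+\Delta\big), \tag{3}$$

so $\xi$ exists and is unique. Define

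$$W(\tau)=\dot y^0(D-\tau)+C\xi(D-\tau).$$

The function $W$ has period 2 and mean zero. Each period consists of finitely many pieces on which $W$ agrees with an entire function. It is assumed throughout that $W\not\equiv0$.

**Lemma 1.** *For every filter,*

$$S_F(p)=\int_0^\infty f(u)\,W(u/p)\,du. \tag{4}$$

*Proof.* By (1) and (3), $S(-1)=\dot y^0(D^-)+C\xi(D^-)$. Apply this identity to the system that includes the filter states. Their derivatives are continuous, so $\Delta$ gains only zero entries. The filter components of $\dot x^0$ and $\xi$ are therefore the bounded responses of the filter to $\dot y^0$ and $C\xi$. The corresponding outputs are convolutions with $pf(pt)$, which gives (4). □

### 2.2 Height of the Window

Define the passband edge $\omega_1$, the stopband edge $\omega_2$, and the *transition ratio* of a filter by

$$\frac1{\omega_1}=\sup_{\omega>0}\frac{|1-F(j\omega)|}{\omega},\qquad \omega_2=\sup_{\omega>0}\omega|F(j\omega)|,\qquad Q(F)=\frac{\omega_2}{\omega_1}.$$

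The single pole has $Q(F)=1$. Below, $c$ and $c'$ denote positive constants that do not depend on the filter and may change from line to line.

Write $W=\sum_{n\ne0}w_ne^{-j\pi n\tau}$, where $w_n=O(1/|n|)$. Parseval's identity applied to (4) gives

$$S_F(p)=\sum_{n\neq0}w_nF(j\pi n/p),\qquad |S_F(p)|\le c\,\omega_2\,p. \tag{5}$$

Thus $S_F(0^+)=0$. By (4), $S_F(p)$ tends as $p\to\infty$ to $S_\infty:=W(0^+)$, the value without a filter. Put

$$S_+=\max(0,S_\infty),\qquad k_F=S_F-S_+,\qquad k=S_1-S_+,\qquad H_F=\sup_{p>0}k_F(p).$$

The number $H_F\geq0$ is the *height* of the window. If $H_F>0$, every ramp with $S_+<\dot h<S_++H_F$ produces an unstable window: the set where $S_F(p)>\dot h$ is nonempty and bounded away from $0$ and $\infty$. If $H_F=0$, no ramp steeper than $S_+$ produces one, and $F$ is called *window-free*.

## 3 Exact General Analysis

### 3.1 A Sum Rule Holds for All Filters

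From (4),

$$k(p)=p\int_0^\infty e^{-p\tau}\big(W(\tau)-S_+\big)d\tau=\frac{p}{1-e^{-2p}}\int_0^2e^{-p\tau}W(\tau)\,d\tau-S_+ .$$

Hence $k\not\equiv0$, and $k$ is analytic near $0$ and for $\mathrm{Re}\,p>0$. Let $\tau_0\geq 0$ be the left end of the first piece on which $W\not\equiv S_+$. Taylor expansion and Watson's lemma give

$$k(p)\sim c_0p^{b}\quad(p\to0),\qquad k(p)\sim c_\infty p^{-m}e^{-\tau_0p}\quad(p\to\infty), \tag{6}$$

uniformly in closed subsectors of the right half plane. Here $c_0c_\infty\ne0$, and $b,m\ge0$ are integers. Let $a=-m$ if $\tau_0=0$, and $a=-\infty$ otherwise. The weighted area

$$M(\alpha)=\int_0^\infty k(p)\,p^{-\alpha}\frac{dp}p$$

converges exactly for $\alpha$ in the interval $\mathcal I=(a,b)$.

This interval contains $(0,1)$ if $S_\infty\le0$, and contains $(-1,0)$ if $S_\infty\ge0$. If $S_\infty\ne0$, then $k$ has a negative limit at one end. In that case $0$ is an endpoint of $\mathcal I$, and $M(\alpha)\to-\infty$ as $\alpha\to0$.

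**Theorem 1.** (*Sum rule.*) *For every filter there is an entire function $\Theta_F$, with $\Theta_F(0)=1$, such that*

$$\int_0^\infty k_F(p)\,p^{-\alpha}\frac{dp}{p}=\Theta_F(\alpha)M(\alpha),\qquad\alpha\in\mathcal I. \tag{7}$$

*The integral converges absolutely. At a zero of $M$ it vanishes for every filter. If $S_\infty=0$, every filter has the same area $\int_0^\infty S_F\,dp/p=M(0)$.*

*Proof.* Take a contour in the open right half plane that encircles the poles of $F(-\mu)$. On it put $d\nu=-F(-\mu)\,d\mu/(2\pi j\mu)$. The function $F(-\mu)/(s+\mu)$ is $O(\mu^{-2})$ at infinity, so its residues sum to zero. Therefore

$$F(s)=\oint\frac{\mu}{s+\mu}\,d\nu\quad(\mathrm{Re}\,s\ge0),\qquad\oint d\nu=1.$$

Thus $f(u)=\oint\mu e^{-\mu u}d\nu$, and (4) gives $k_F(p)=\oint k(p\mu)\,d\nu$. By (6), the ray of integration may be rotated:

$$\int_0^\infty k(p\mu)\,p^{-\alpha}\frac{dp}p=\mu^\alpha M(\alpha).$$

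The convergence is absolute, uniformly on the contour. Hence (7) holds with $\Theta_F(\alpha)=\oint\mu^\alpha d\nu$. □

### 3.2 The One-Pole S Plot Decides Whether the Window Can Be Removed

**Theorem 2.** (*Removal criterion.*) *The following are equivalent:*

1. *Some filter is window-free.*
2. *Some RC filter is window-free.*
3. *$M(\alpha)<0$ for all $\alpha\in\mathcal I$.*

The construction uses a smoothing lemma. It is a variant of the classical fact, due to Poincaré, that a polynomial positive on the positive axis has a multiple with nonnegative coefficients. Continuous versions are given in [11, 12]. A proof is included because a finite sum is needed here.

**Lemma 2.** *Let $\kappa$ be bounded and continuous on $\mathbf R$, with $\kappa(y)<0$ for $|y|\ge A$. Suppose that $\int\kappa(y)e^{-\alpha y}dy\in[-\infty,0)$ for all real $\alpha$. Then there are finitely many $y_i$ and $r_i>0$, with $\sum r_i=1$, such that $\sum_ir_i\kappa(x+y_i)<0$ for all $x$.*

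*Proof.* Let $\kappa^\pm$ be the positive and negative parts of $\kappa$, and put

$$g_\sigma(y)=e^{-y^2/2\sigma^2},\qquad U_\sigma(\alpha)=\int(\kappa^+-g_\sigma\kappa^-)\,e^{-\alpha y}dy .$$

The function $U_\sigma$ is continuous, and it decreases pointwise to a negative limit as $\sigma\to\infty$. Also $U_1(\alpha)<0$ for large $|\alpha|$, since $\kappa^+$ is supported in $[-A,A]$ and $\kappa^->0$ on both sides of this interval. By compactness, some $\sigma\geq1$ has $U_\sigma<0$ everywhere. Then

$$J(x):=\int\kappa(y)g_\sigma(y-x)\,dy\le g_\sigma(x)\,U_\sigma(-x/\sigma^2)<0 .$$

Let $J_R(x)$ be the same integral restricted to $|y-x|\le R$, and consider $x\ge A+2$. If $x-R\ge A$, then $J_R(x)<0$. Otherwise

$$J_R(x)\le g_\sigma(x-A)\int\kappa^+-g_\sigma(x-A-1)\int_{A+1}^{A+2}\kappa^- ,$$

which is negative for large $x$, independently of $R$. Negative $x$ is treated in the same way. Since $J_R\to J$ uniformly, some $R$ has $J_R<0$ everywhere.

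Finally, replace $J_R(x)=\int_{-R}^R\kappa(x+y)g_\sigma(y)dy$ by a Riemann sum. For $|x|\ge A+R$, every term is negative. For $|x|\le A+R$, a fine enough sum is negative by uniform convergence. Normalizing the weights completes the proof. □

*Proof of Theorem 2.* Clearly 2 implies 1.

Assume 1, so that $k_F\le0$. The functions $\Theta_F$ and $M$ are analytic and not identically zero, the latter by uniqueness of the Mellin transform. By (7), $k_F\not\equiv0$, and so $\Theta_FM<0$ throughout $\mathcal I$. Thus $M$ has constant sign. Since $0$ lies in the closure of $\mathcal I$ and $\Theta_F(0)=1$, this sign is negative.

Assume 3. If $c_0>0$, then $M\to+\infty$ as $\alpha\uparrow b$. If $c_\infty>0$ and $a$ is finite, then $M\to+\infty$ as $\alpha\downarrow a$. If $c_\infty>0$ and $a=-\infty$, then $k>0$ on some $[P,\infty)$. For very negative $\alpha$, the contribution of $[2P,3P]$ then outweighs that of $(0,P]$, and $M(\alpha)>0$.

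Hence $c_0<0$ and $c_\infty<0$. The function $\kappa(y)=k(e^y)$ satisfies Lemma 2, the integral being $-\infty$ for $\alpha\notin\mathcal I$. The filter (2) with $\mu_i=e^{y_i}$ has $k_F(p)=\sum r_ik(p\mu_i)<0$ for all $p$. □

### 3.3 A Low Window Requires a Wide Transition Band

A window that cannot be removed may still be lowered. For $Q\ge1$, let

$$H(Q)=\inf\{H_F:\ Q(F)\le Q\},$$

where the infimum is over filters of all orders.

**Theorem 3.** (*Height versus transition ratio.*)

*(a) Suppose that $S_\infty\ne0$ and that $M$ has a zero in $\mathcal I\cap(-1,1)$. Let $\beta$ be the least modulus of such a zero. Then, as $Q\to\infty$,*

$$c\,Q^{-\beta/(1-\beta)}\le H(Q)\le Q^{-\beta/(1-\beta)+o(1)}.$$

*If $k$ changes sign only once, the upper bound improves to $c'Q^{-\beta/(1-\beta)}$.*

*(b) If $S_\infty=0$ and $M(0)>0$, then $H(Q)\sim M(0)/\ln Q$.*

*RC filters achieve the upper bounds.*

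The lower bounds must allow for sharp resonances, which produce spikes in $S_F$. The S plot is therefore averaged over $p$.

**Lemma 3.** *Fix a smooth function $\varphi$ supported in $[1,4]$. For every filter and every $P>0$,*

$$\left|\int_0^\infty\big(S_F(p)-S_\infty\big)\,\varphi(p/P)\frac{dp}p\right|\le\frac{c}{\omega_1P}. \tag{8}$$

*Proof.* Put

$$V(u)=\int W(u/q)\varphi(q)\frac{dq}q=\int W(\tau)\varphi(u/\tau)\frac{d\tau}\tau.$$

The first form shows that $V$ is smooth near $u=0^+$. The second shows that it is smooth for $u>0$, with $V'=O(u^{-1})$ and $V''=O(u^{-2})$. The even extension $U$ of $V'$ therefore lies in the Sobolev space $H^1(\mathbf R)$, so its Fourier transform $\hat U$ is integrable.

Let $E(u)=\int_u^\infty f$ for $u\geq0$, and $E(u)=0$ for $u<0$. Its Fourier transform is $(1-F(j\omega))/j\omega$, of modulus at most $1/\omega_1$. By (4) and integration by parts, the integral in (8) equals

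$$\int_0^\infty f(u)\big(V(u/P)-V(0)\big)du=\frac1P\int E(u)\,U(u/P)\,du .$$

Parseval's identity bounds this by $\|\hat U\|_1/(2\pi\omega_1P)$. □

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. Apply (8) with $\varphi(q)=q^\beta(\chi(q)-\chi(q/2))$ at the scales $2^iP$, multiply by $(2^iP)^\beta$, and sum over $i\ge0$. For $S_\infty\ge0$ and $0\le\beta<1$, this gives

$$\left|\int_0^\infty k_F(p)\,\chi(p/P)\,p^\beta\frac{dp}p\right|\le\frac{c\,P^{\beta-1}}{\omega_1}. \tag{9}$$

*Proof of Theorem 3, lower bounds.* Let $Q(F)\le Q$. Rescaling the frequency axis of $F$ changes neither $H_F$ nor $Q(F)$.

Suppose $S_\infty<0$, and scale so that $\omega_1=1$ and $\omega_2\le Q$. Apply (8) with a fixed nonzero $\varphi\ge0$ and a fixed large $P$. This shows that $\int S_F^-\,p^{-\beta-1}dp\ge c'$. By the sum rule, the positive part has the same weighted area. Using (5),

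$$c'\le\int_0^\infty\min(H_F,cQp)\,p^{-\beta-1}dp=\frac{H_F^{1-\beta}(cQ)^\beta}{\beta(1-\beta)},$$

which is the required bound.

Suppose $S_\infty>0$, and scale so that $\omega_2=1$ and $\omega_1\ge1/Q$. By (5), $k_F\le-S_\infty/2$ on a fixed interval $(0,p_1]$ with $p_1\le1$. For $P\ge1$, the sum rule at $\alpha=-\beta$ and (9) give

$$0=\int_0^\infty k_F\,p^{\beta-1}dp\le-c'+\frac{H_F(2P)^\beta}{\beta}+cQP^{\beta-1}.$$

Take $P$ to be a large constant multiple of $Q^{1/(1-\beta)}$, so that the last term is at most $c'/2$. The bound follows.

Suppose $S_\infty=0$, and scale so that $\omega_1=1$. Use (5) for $p<1/(QP)$, use (9) with $\beta=0$ for the tail, and use $S_F\le H_F$ in between. Then

$$M(0)=\int_0^\infty S_F\frac{dp}p\le H_F\ln(2QP^2)+\frac cP .$$

The choice $P=\ln Q$ gives the lower bound in (b).

*Upper bounds.* Let $X$ be a random variable with values in a compact subset of $(0,\infty)$. The function $k(e^y)$ is uniformly continuous. Rounding $X$ to a fine grid therefore gives RC filters whose $k_F$ approximates $\mathbf E\,k(pX)$ uniformly in $p$. The filter (2) has $Q(F)\le(\sum r_i\mu_i)(\sum r_i/\mu_i)$, and this product tends to $\mathbf EX\,\mathbf EX^{-1}$.

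Suppose $S_\infty<0$, and fix $0<\theta<\beta$. Note that $M<0$ on $(0,\beta)$. Let $X_0\ge1$ satisfy $\Pr(X_0>x)=x^{-\theta}$, and put

$$\tilde k(p)=\mathbf E\,k(pX_0)=\theta p^\theta\int_p^\infty k(q)\,q^{-\theta-1}dq. \tag{10}$$

This function tends to $S_\infty<0$ at infinity, and is asymptotic to $\theta M(\theta)p^\theta<0$ at zero. Its weighted area is $\theta M(\alpha)/(\theta-\alpha)<0$ for $0<\alpha<\theta$, and $-\infty$ for all other $\alpha$. By Lemma 2 there is a finitely valued $X_1>0$, independent of $X_0$, with $\mathbf E\,k(pX_0X_1)<0$ for all $p$. For $X=X_1\min(X_0,\Omega)$, it follows that

$$\mathbf E\,k(pX)\le2\|k\|_\infty\Omega^{-\theta},\qquad\mathbf EX\,\mathbf EX^{-1}=O(\Omega^{1-\theta}).$$

Hence $H(Q)=O(Q^{-\theta/(1-\theta)})$ for each $\theta<\beta$.

If $k$ changes sign once, then $M(\beta)=0$ makes (10) nonpositive for $\theta=\beta$. One may then take $\theta=\beta$ and $X_1=1$. For $S_\infty>0$, apply the same argument to $k(1/p)$ and replace $X$ by $1/X$.

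For (b), let $\ell=\ln Q$. Let $(\ln X)/\ell$ have a density $\phi\le1+\epsilon$ that is continuous on $\mathbf R$ and supported in $[0,1]$. The poles then lie in $[1,Q]$, so $Q(F)\leq Q$. Since $k(e^y)$ is integrable and $\phi$ is uniformly continuous,

$$\ell\,\mathbf E\,k(e^xX)=\int k(e^y)\,\phi\Big(\frac{y-x}\ell\Big)dy=M(0)\,\phi(-x/\ell)+o(1),$$

uniformly in $x$. Letting $\epsilon\to0$ completes the proof. □

### 3.4 The Best RC Filter of a Given Order

Call $S_1$ *Λ-shaped* if it increases to a peak $S_m=S_1(p_0)>S_+$ and then decreases.

**Theorem 4.** (*Height versus order.*) *Let $S_1$ be Λ-shaped, and put $\eta=1-S_\infty/S_m>0$. Over RC filters with at most $n$ poles,*

$$\inf_F\ \sup_{p>0}S_F(p)=\frac{S_m}{1+\eta+\dots+\eta^{n-1}}. \tag{11}$$

*Proof.* The right side decreases with $n$, so it suffices to consider exactly $n$ poles $\mu_1>\dots>\mu_n$. Let $B=\sup S_F$ and $R_i=r_1+\dots+r_i$, with $R_0=0$. One has $S_1\ge S_\infty$ to the right of $p_0$, and $S_1\ge0$ to the left. Evaluating $S_F$ at $p=p_0/\mu_i$ gives

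$$B\ge S_\infty R_{i-1}+S_mr_i,\qquad\text{that is,}\qquad R_i\le B/S_m+\eta R_{i-1}.$$

Iterating up to $R_n=1$ gives the lower bound.

Conversely, take $r_i$ proportional to $\eta^{i-1}$. Each number $S_\infty R_{i-1}+S_mr_i$ then equals the right side of (11). Take $\mu_i=\Omega^{-i}$. For each $p$ there is an index $i$ with $p\mu_l\ge\Omega^{1/2}$ for $l<i$ and $p\mu_l\le\Omega^{-1/2}$ for $l>i$. Hence $S_F(p)\le S_\infty R_{i-1}+S_mr_i+o(1)$, uniformly in $p$, as $\Omega\to\infty$. □

## 4 Application to the ACMC Buck Converter

Let $G(s)$ be the transfer function from the switching function to $-y$, without the filter. Take the compensator $K_c(1+s/\omega_z)/s$ of [5], with an exact integrator. In normalized frequency,

$$G(s)=\frac{K(s+\omega_zT)}{s\,(s+\varepsilon(s))},\qquad K=\frac{K_cR_sv_sT}{\omega_zL},\qquad\varepsilon(s)=\frac TLZ_o(s/T). \tag{12}$$

Here $v_s$ is the source voltage, $R_s$ the sensing resistance, and $L$ the inductance. The impedance $Z_o$ is the load $R$ in parallel with the output capacitor, whose series resistance is $R_c$. Thus $Z_o(\infty)=\rho R_c$, where $\rho=R/(R+R_c)$.

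The harmonic balance formula [5, Eq. (12)], [6, 13] states that $S_F(p)=\mathcal F[G(s)F(s/p)]$, where

$$\mathcal F[G]=2\,\mathrm{Re}\sum_{n\ge1}d_nG(j\pi n),\qquad d_n=\begin{cases}-1,&n\text{ odd},\\1-e^{j\pi nD},&n\text{ even}.\end{cases} \tag{13}$$

This is (5) with $w_n=d_nG(j\pi n)$. It is convenient to use

$$N(\alpha)=\int_0^\infty S_1'(p)\,p^{-\alpha}dp .$$

Since $S_1'$ is bounded and is $O(p^{-2})$ at infinity, $N$ converges at least for $|\alpha|<1$. It is linear in $G$, and $N(0)=S_\infty$. Integration by parts gives $N(\alpha)=\alpha M(\alpha)$ on $\mathcal I$.

### 4.1 The Ideal Current Loop Has a Window for Every Filter

The standard high-frequency model of (12) is $G=K/s$. The same model is used for the other converters in [6, 7]. With $\zeta(\cdot)$ and $\zeta(\cdot,D)$ the Riemann and Hurwitz zeta functions, define

$$Y(\alpha)=2(1-2^\alpha)\zeta(-\alpha)-\zeta(-\alpha,D).$$

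The poles at $\alpha=-1$ cancel, so $Y$ is entire. The standard special values give

$$Y(1)=\tfrac14-\tfrac12D(1-D)\geq\tfrac18,\qquad Y(0)=D-\tfrac12,\qquad Y(-1)=\psi(D)+\gamma+\ln2, \tag{14}$$

where $\psi$ is the digamma function and $\gamma$ is Euler's constant. The last expression increases with $D$. Its unique root is denoted by $D_0\approx0.683$.

**Theorem 5.** *Let $G=K/s$, with $K>0$ and $0<D<1$. Then $S_1$ is Λ-shaped, and no filter is window-free.*

*More precisely, $Y$ has exactly one zero $\alpha_*$ in $(-\infty,1)$. It has the sign of $\frac12-D$, and $\alpha_*>-1$ if and only if $D<D_0$. Every filter satisfies*

$$\int_0^\infty\big(S_F(p)-S_+\big)\,p^{-\alpha_*}\frac{dp}p=\begin{cases}0,&D\ne\frac12,\\[2pt]\frac K2\ln2,&D=\frac12.\end{cases} \tag{15}$$

*For $D<D_0$ with $D\ne\frac12$, $H(Q)$ lies between two constant multiples of $Q^{-|\alpha_*|/(1-|\alpha_*|)}$. For $D=\frac12$, $H(Q)\sim K\ln2/(2\ln Q)$.*

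*Proof.* The slope $\dot y^0$ is $-K(1-D)$ in the first stage and $KD$ in the second. Also $C\xi(D-\tau)$ equals $K/2$ on $(0,1)$ and $-K/2$ on $(1,2)$. Thus $S_\infty=K(D-\frac12)$, and $W$ takes the values

$$S_\infty,\quad S_\infty+K,\quad S_\infty-K,\quad S_\infty \tag{16}$$

on $(0,D)$, $(D,1)$, $(1,1+D)$ and $(1+D,2)$. This recovers the closed form of [6]:

$$\frac{S_1(p)}K=D-\frac12+\frac{e^{-pD}}{1-e^{-p}}-\frac1{\sinh p}=D-\frac12+\sum_{n\ge0}e^{-p(n+D)}-2\sum_{n\ge0}e^{-p(2n+1)}. \tag{17}$$

Here $S_1'(0)=KY(1)>0$, and $S_1>S_\infty$ for large $p$. So $S_1$ attains a maximum greater than $S_+$ at some $p_0$.

By (16), for any level $l$ the function $W-l$ changes sign at most twice on $(0,2)$. Laguerre's rule [14, Part V] states that a Laplace integral has no more real zeros than its integrand has sign changes. Since

$$S_1(p)-l=\frac{p}{1-e^{-2p}}\int_0^2e^{-p\tau}(W-l)\,d\tau,$$

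the plot meets each level at most twice. If $S_1$ had a local minimum at $q<p_0$, a level slightly above $\max(0,S_1(q))$ would be met twice in $(0,q)$ and once in $(q,p_0)$. A local minimum at $q>p_0$ is excluded likewise, using $\max(S_\infty,S_1(q))$. Hence $S_1$ is Λ-shaped.

For $\alpha<-1$, termwise integration in (17) gives

$$N(\alpha)=K\,\Gamma(1-\alpha)\,Y(\alpha). \tag{18}$$

Both sides are analytic for $\alpha<1$, so (18) holds there. By the Λ shape,

$$\frac d{d\alpha}\big[p_0^\alpha N(\alpha)\big]=\int_0^\infty S_1'(p)\,(p_0/p)^\alpha\ln(p_0/p)\,dp>0 .$$

Also $Y(1)>0$, and $Y(\alpha)\sim-D^\alpha$ as $\alpha\to-\infty$. Thus $Y$ has a single zero $\alpha_*<1$, is negative to its left, and is positive on $(\alpha_*,1]$. Its position relative to $0$ and $-1$ follows from (14).

By (17), $\mathcal I$ is $(0,1)$, $(-\infty,1)$ or $(-\infty,0)$ according as $D<\frac12$, $D=\frac12$ or $D>\frac12$. For $D\ne\frac12$, $\alpha_*$ is therefore the only zero of $M$. For $D=\frac12$,

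$$Y(\alpha)=(1-2^\alpha)(2-2^{-\alpha})\zeta(-\alpha),\qquad M(0)=KY'(0)=\tfrac K2\ln2 .$$

Theorems 1 and 2 now give (15) and the absence of window-free filters. For $D\ne\frac12$, the Λ shape makes $k$ change sign exactly once. Theorem 3 gives the statements on $H(Q)$. □

### 4.2 The Full-Order Converter Has a Duty-Cycle Threshold

The ideal model neglects the compensator zero and the output impedance. At large duty cycle these small terms can change the answer.

**Theorem 6.** *Fix the circuit parameters and $D$ in (12), and put $z=\omega_z-\rho R_c/L$. Assume that either $D<D_0$, or $D>D_0$ and $z\ne0$. For all sufficiently small $T$, the single pole is not window-free, and a window-free filter exists if and only if*

$$D>D_0\qquad\text{and}\qquad\omega_z>\rho R_c/L. \tag{19}$$

*Proof.* Uniformly for $s=j\omega$ with $\omega\ge\pi$, one has $\varepsilon(s)=T\rho R_c/L+O(T^2/\omega)$. Hence

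$$\frac{G(s)}K=\frac1s+\frac{\omega_zT-\varepsilon(s)}{s(s+\varepsilon(s))}=\frac1s+\frac{zT}{s^2}+O\Big(\frac{T^2}{\omega^3}\Big). \tag{20}$$

By (13), $S_1/K$ tends uniformly to (17) as $T\to0$. So the single pole has positive height for small $T$.

For $|\alpha|<1$, put $Z_G(\alpha)=N(\alpha)\sin(\pi\alpha)/(\pi\alpha)$. Then

$$Z_G(0)=S_\infty,\qquad Z_G(\alpha)=\frac{\sin\pi\alpha}\pi M(\alpha)\quad\text{on }\mathcal I\cap(-1,1). \tag{21}$$

Termwise use of the identity

$$\int_0^\infty\frac{s\,p^{-\alpha}}{(s+p)^2}dp=\frac{\pi\alpha}{\sin\pi\alpha}s^{-\alpha}$$

shows that $Z_G(\alpha)=\mathcal F[s^{-\alpha}G]$ whenever $\sum|G(j\pi n)|n^{-\alpha}<\infty$.

By (18), $Z_{1/s}$ equals the entire function $Z_0(\alpha):=Y(\alpha)/\Gamma(1+\alpha)$. For $-1<\alpha<0$, it follows that $Z_{1/s^2}(\alpha)=\mathcal F[s^{-2-\alpha}]=Z_0(\alpha+1)$. By linearity and (20), $Z_G(\alpha)/K=Z_0(\alpha)+O(T)$ for each fixed $|\alpha|<1$, and

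$$Z_G(\alpha)/K=Z_0(\alpha)+zT\,Z_0(\alpha+1)+O(T^2)\quad\text{uniformly on }(-1,0). \tag{22}$$

Let $D<D_0$. Choose $\alpha_-\in(-1,\min(0,\alpha_*))$ and $\alpha_+\in(\max(0,\alpha_*),1)$. For small $T$, $Z_G(\alpha_-)<0<Z_G(\alpha_+)$. At least one of these points lies in $\mathcal I$, and $M>0$ there by (21). By Theorem 2, no filter is window-free.

Let $D>D_0$. Then $Z_0>0$ on $(-1,1]$ and $Z_0(-1)=0$. For small $T$, $S_\infty>0$, so $\mathcal I=(a,0)$ with $a\le-1$.

If $z<0$, then for each small $T$, (22) is negative for $\alpha$ sufficiently near $-1$. There $M>0$, and no filter is window-free.

If $z>0$, then (22) is at least $cT$ on $(-1,0)$. By (21), $M<0$ on this interval and $M\to-\infty$ as $\alpha\downarrow-1$. Therefore $a=-1$, and Theorem 2 supplies a window-free RC filter. □

## 5 Illustrative Examples

**Example 1.** (*The original converter has no window-free filter.*) Take the full-order converter of [5, Example 1]. It has $T=20$ µs, $D=5/14$, $L=37.5$ µH, an output capacitance of 380 µF, $R_c=0.02$ Ω, and $\omega_z=5652.9$ rad/s. No limit in $T$ is needed.

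For $\omega\ge\pi$, $|Z_o(j\omega/T)|$ is at most the impedance of the capacitor branch, which is below $0.027$ Ω. Thus $|\varepsilon|\le0.0144$. Since $\omega_zT<0.1131$, the first equality in (20) gives

$$|G(j\omega)-K/j\omega|\le0.13K/\omega^2.$$

Also $2\sum|d_n|/(\pi n)^2\le5/12$. Therefore

$$S_\infty\le K\Big(-\frac17+\frac{5(0.13)}{12}\Big)<0,\qquad S_1'(0)=\mathcal F[G/s]\ge K\Big(\frac18-\frac{5(0.13)}{12\pi}\Big)>0 .$$

So $\mathcal I=(0,1)$, and $M$ runs from $-\infty$ to $+\infty$. Every filter produces an unstable window for some interval of positive ramp slopes, and Theorem 3(a) applies. □

**Example 2.** (*Lowering the window.*) Consider the ideal loop at $D=5/14$. Numerically, $\alpha_*\approx0.26$, so the least height decays only about as $Q^{-0.35}$. Also $S_m\approx0.148K$ and $\eta\approx1.97$. By (11), the limiting ramp slopes for RC filters with one, two and three poles are about $0.148K$, $0.050K$ and $0.022K$.

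The ramp in [5, Example 1] is about $0.100K$. In the ideal model, two well separated poles therefore keep $S_F$ below this particular ramp at every bandwidth. The window returns when the ramp is reduced or the gain is raised. □

**Example 3.** (*Half duty cycle.*) For the ideal loop with $D=\frac12$, (17) becomes $S_1=K(\cosh(p/2)-1)/\sinh p$, with peak $S_m\approx0.150K$. Every filter encloses the same signed area $\frac K2\ln2$ on a logarithmic frequency axis. An RC filter with $n$ poles can at best divide the peak by $n$. For arbitrary filters, halving a small height asymptotically requires squaring the transition ratio. □

## 6 Conclusion

The unstable window of ACMC is not peculiar to the single compensator pole. In the ideal current loop, the sum rule (15) forces a window on every stable, strictly proper rational filter with unit DC gain, for some range of ramp slopes. The full-order converter at high switching frequency escapes only under (19), apart from the borderline cases excluded in Theorem 6.

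For design, the one-pole S plot contains the needed information. If its weighted areas $M(\alpha)$ are all negative, an RC filter removes the window. Otherwise no filter does, and Theorems 3 and 4, where their hypotheses hold, give the transition ratio or the RC order needed to bring the hump below the available ramp. Slow-scale stability must still be checked separately. The optimal height at a given order remains open for filters outside the RC class.

## References

[1] L. H. Dixon, "Average current-mode control of switching power supplies," *Unitrode Power Supply Design Seminar Handbook*, 1990.

[2] W. Tang, F. C. Lee, and R. B. Ridley, "Small-signal modeling of average current-mode control," *IEEE Trans. Power Electron.*, vol. 8, no. 2, pp. 112–119, 1993.

[3] J. Sun and R. M. Bass, "Modeling and practical design issues for average current control," in *Proc. IEEE APEC*, 1999, pp. 980–986.

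[4] C.-C. Fang, "Modeling and instability of average current control," in *Int. Power Electronics and Motion Control Conf.*, 2002; arXiv:1210.1959.

[5] C.-C. Fang, "Sampled-data and harmonic balance analyses of average current-mode controlled buck converter," arXiv:1202.4537, 2012.

[6] C.-C. Fang, "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612, 2012.

[7] C.-C. Fang, "Unified subharmonic oscillation conditions for peak or average current mode control," arXiv:1310.7433, 2013.

[8] C.-C. Fang, "Instability conditions for a class of switched linear systems with switching delays based on sampled-data analysis: applications to DC–DC converters," *Nonlinear Dynamics*, vol. 77, 2014.

[9] X. Cui and A.-T. Avestruz, "A note on low-pass filter conditioning for current-mode control," arXiv:2206.06997, 2022.

[10] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. New York: Van Nostrand, 1945.

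[11] H. G. Diamond and M. Essén, "Functions with non-negative convolutions," *J. Math. Anal. Appl.*, vol. 63, 1978.

[12] O. M. Katkova and A. M. Vishnyakova, "A continual analogue of a theorem by M. Fekete and G. Pólya," preprint, Kharkov, 2001.

[13] C.-C. Fang and E. H. Abed, "Harmonic balance analysis and control of period doubling bifurcation in buck converters," in *Proc. IEEE ISCAS*, vol. 3, 2001, pp. 209–212.

[14] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Berlin: Springer, 1976.
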